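# On the size consistency of the DIIS acceleration method

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed point iteration treats $N$ non-interacting fragments independently, whereas DIIS couples them through its coefficients. We ask whether DIIS still finds the intended solution when each fragment starts within a distance of it that is independent of $N$. Let $\delta<1$ bound the norm of the linearized basic iteration. The answer changes at $\delta=1/3$. For Lipschitz Jacobians and under the independence condition of Rohwedder and Schneider, we prove that for $\delta<1/3$ the radius and rate of convergence per fragment are independent of $N$, for every rule that permanently discards the oldest iterates. For every $\delta>1/3$, a suitable restart rule lets added linear fragments drive another fragment to a different root from arbitrarily good starting values. We also find the exact threshold for each restart length. For linear problems and full history, the worst-case growth of a fragment's residual is of exact order $N^\alpha$. We compute $\alpha$ for general and for symmetric contractions, and in both cases it is positive precisely when $\delta>1/3$.

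**Mathematics Subject Classification (2020).** 65B99; 65H10; 65F10; 42C05.

**Keywords.** DIIS, Anderson acceleration, size consistency, GMRES, orthogonal polynomials.

## 1. Introduction

Pulay's DIIS method [9], also known as Anderson acceleration [2], speeds up an iteration $x\mapsto G(x)=x-g(x)$ for the equation $g(x^*)=0$. It replaces the next iterate by an affine combination of former values $G(x_i)$, with coefficients that minimize the Hilbert space norm of the corresponding combination of residuals.

A basic requirement on a quantum chemical model is *size consistency*: for fragments that do not interact, a joint calculation should reproduce the separate ones [6]. Suppose that the equations split accordingly, $g=g_1\oplus\dots\oplus g_N$. The basic iteration then splits as well. DIIS does not, because all fragments share one set of coefficients.

Rohwedder and Schneider [10] proved local convergence of DIIS, and stressed that for electronic structure calculations the constants must not depend on the dimension. Their starting value has to satisfy $\|x_0-x^*\|\le\epsilon$, and this hypothesis still depends on the size of the system. For $N$ equal fragments it demands an accuracy of $\epsilon N^{-1/2}$ in each of them, while a starting guess has a fixed accuracy per fragment. This suggests the following question.

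> *Is a fixed accuracy per fragment sufficient for DIIS? Or can the mere presence of other fragments change the solution to which a fragment converges?*

To our knowledge, the question has not been considered. The later local convergence theorems of Toth and Kelley [13] and of Chupin, Dupuy, Legendre and Séré [4] also measure the initial error in the norm that is minimized. For linear problems, DIIS with full history is essentially GMRES [10, 14]. Here it is well known that residual polynomials can be very large near outlying eigenvalues [3], and convergence in two different inner products is compared in [7]. For the largest residual of a single fragment, however, comparison of norms gives only the growth bound $N^{1/2}$.

We show that the answer is decided by the contraction number $\delta\ge\|G'(x^*)\|$. Section 3 treats nonlinear problems under the independence condition of [10]. Theorem 3.1 gives a radius independent of $N$ for $\delta<1/3$. For larger $\delta<1$, it gives a radius of order $N^{-a}$ for every $a$ above an explicit number $\bar\alpha(\delta)<1/2$. In Section 4 we prove that $1/3$ cannot be increased, by constructing runs that converge to a different root. Section 5 treats linear problems with full history, for which Theorem 5.1 replaces $N^{1/2}$ by the exact order of growth. Figure 1 displays some values.

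| | $\delta<1/3$ | $\delta=0.5$ | $\delta=0.9$ |
|---|---|---|---|
| comparison of norms | 0.50 | 0.50 | 0.50 |
| nonlinear, under (2.2) (upper bound) | 0 | 0.25 | 0.48 |
| linear, full history (exact) | 0 | 0.14 | 0.44 |
| linear symmetric, full history (exact) | 0 | 0.08 | 0.33 |

Figure 1: Exponents of $N$, rounded, from Theorems 3.1 and 5.1.

## 2. Notations and basic facts

Let $V$ be a real Hilbert space with norm $\|\cdot\|$, and let $g(x^*)=0$. We write $M=G'(x^*)$ and $J=I-M$. From now on, subscripts refer to iteration steps:
$$g_n=g(x_n),\quad e_n=x_n-x^*,\quad s_n=x_{n+1}-x_n,\quad y_n=g_{n+1}-g_n .$$
DIIS stops if $g_n=0$. Otherwise it chooses $0\le\ell(n)\le n$, computes the element $\bar g_n$ of least norm in the affine hull of $g_{\ell(n)},\dots,g_n$, and sets
$$\bar g_n=\sum_{i=\ell(n)}^n c_ig_i,\qquad \sum_{i=\ell(n)}^n c_i=1,\qquad x_{n+1}=\sum_{i=\ell(n)}^n c_i\,G(x_i).\tag{2.1}$$
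If the coefficients are not unique, any choice is admitted. **We always assume that $\ell(n)$ is nondecreasing**, so that discarded iterates are not taken up again. Examples are:

- the *full history*, $\ell(n)=0$;
- the *sliding window* of depth $m$, $\ell(n)=\max\{0,n-m\}$;
- *restart rules* of depth at most $m$, for which $\ell(n+1)\in\{\ell(n),n+1\}$ and $n-\ell(n)\le m$. The *periodic* one restarts at the multiples of $m+1$.

For nonlinear problems we use the independence condition [10, (5.4)], which we read as follows: for some $\tau\ge1$ and all $\ell(n)\le i<n$,
$$\operatorname{dist}\big(y_i,\ \operatorname{span}\{y_j:\ \ell(n)\le j<n,\ j\ne i\}\big)\ \ge\ \|y_i\|/\tau .\tag{2.2}$$
It can always be enforced by increasing $\ell(n)$.

**Assumptions and Notations 2.1.** *The space $V$ carries a second norm with*
$$\|x\|_\infty\le\|x\|\le\sqrt N\,\|x\|_\infty .$$
*The map $G$ is continuously differentiable on the ball $\|x-x^*\|_\infty\le1$. There are $0<\delta<1$ and $K\ge0$ such that, in both induced operator norms, $M$ has norm at most $\delta$ and $G'(x)-M$ has norm at most $K\|x-x^*\|_\infty$ on this ball.* □

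A *system of $N$ fragments* is an orthogonal sum $V=V^{(1)}\oplus\dots\oplus V^{(N)}$ on which $G$ acts componentwise, with $\|x\|_\infty=\max_f\|x^{(f)}\|$. If each fragment satisfies the above bounds in its own norm, then the system satisfies them with the same $\delta$ and $K$. Assumptions 2.1 also admit interacting fragments. For instance, the bounds on $M$ hold if the norms of its blocks have row and column sums at most $\delta$.

For $0<q<1$ we define
$$\theta(q):=\max_{0\le\lambda\le q^2}\Big(\lambda+(1-\lambda)\Big(\frac{2q}{1-q}\Big)^2\Big)^{1/2}.\tag{2.3}$$
Then $\theta(q)\ge q$. Moreover, $\theta(q)<1$ for $q<1/3$, and $\theta(q)=2q/(1-q)$ for $q\ge1/3$.

For $m\ge1$, let $\delta_m$ be the solution in $(1/3,1)$ of
$$\delta\Big(\frac{2\delta}{1-\delta}\Big)^m=1 .\tag{2.4}$$
We have $\delta_1=1/2$ and $\delta_7\approx0.366$, and $\delta_m$ decreases to $1/3$.

## 3. Convergence per fragment

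### 3.1. The convergence theorem

**Theorem 3.1.** *(Radius of convergence per fragment)*

*Let Assumptions 2.1 hold, let $\delta<q<1$, and put*
$$\theta=\theta(q),\qquad \eta=\min\Big\{1,\ \frac{(q-\delta)(1-q)^2}{9\tau^2K}\Big\},$$
*with $\eta=1$ if $K=0$. Consider a DIIS run that satisfies (2.2) in every step. In each of the following cases, $\|e_n\|_\infty\le\eta$ and $\|g_{n+1}\|\le q\|g_n\|$ throughout the run, and the iterates converge to $x^*$.*

(i) *$q<1/3$ and $\|e_0\|_\infty\le(1-\theta)\eta$. In this case $\|e_n\|_\infty\le\theta^n\|e_0\|_\infty$.*

(ii) *A restart rule of depth at most $m$ is used, $q<\delta_m$, and $\|e_0\|_\infty\le(1-\vartheta)\eta$, where $\vartheta^{m+1}=q\max\{1,\theta\}^m<1$. In this case $\|e_n\|_\infty\le\vartheta^n\|e_0\|_\infty$.*

(iii) *$q>1/3$ and $\|e_0\|_\infty\le c\,\eta\,N^{-\bar\alpha(q)}$, where $c>0$ depends only on $q$ and*
$$\bar\alpha(q)=\frac{\log\big(2q/(1-q)\big)}{2\log\big(2/(1-q)\big)}<\frac12 .$$

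The admissible range of $\delta$ does not depend on $\tau$, in contrast to [10, Theorem 5.2]. This is due to the following lemma, which bounds the coefficients without reference to their conditioning. A priori bounds on the coefficients were obtained in [13] for two stored iterates and in [4] for adaptive variants. We need a weighted bound that is uniform in the length of the history.

**Lemma 3.2.** *Let $v_0,\dots,v_n\in V$ be nonzero, and let $h_k$ be the element of least norm in the affine hull of $v_0,\dots,v_k$. Suppose that $0<q<1$ and*
$$\|v_{k+1}\|\le q\|h_k\|\qquad(0\le k<n).\tag{3.1}$$
*Then the $v_i$ are affinely independent, and the affine coefficients of $h_n=\sum c_iv_i$ satisfy, with $\theta=\theta(q)$,*
$$|c_0|+q\sum_{i=1}^n|c_i|\,\theta^{i-1}\le\theta^n .\tag{3.2}$$

*Proof.* The vector $v_{k+1}$ is shorter than $h_k$, so it lies outside the affine hull of its predecessors. Also $h_k\ne0$ for $k<n$, so $v_0,\dots,v_{n-1}$ are linearly independent. We may assume that $v_n$ is independent of them as well. Indeed, we can rotate $v_n$ slightly into an additional orthogonal direction. This preserves (3.1), and the $c_i$ depend continuously on an affinely independent family.

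Define two linear functionals on the span of the $v_i$ by
$$\Psi(v_i)=1,\qquad \Phi(v_0)=\pm1,\qquad \Phi(v_i)=\pm q\theta^{i-1}\quad(i\ge1),$$
with signs such that $c_i\Phi(v_i)\ge0$. Let $\|\cdot\|_k$ denote the norm of a functional on $\operatorname{span}\{v_0,\dots,v_k\}$. The affine hull is the level set $\Psi=1$ in this span, so $\|\Psi\|_k=1/\|h_k\|$. We show by induction that
$$R_k:=\|\Phi\|_k/\|\Psi\|_k\le\theta^k .$$
Clearly $R_0=1$. Write $v_{k+1}=w+te$, where $w$ lies in the span of $v_0,\dots,v_k$, the unit vector $e$ is orthogonal to this span, and $t>0$. Since $\|w\|\le q\|h_k\|$,
$$t|\Psi(e)|\ge1-q,\qquad t|\Phi(e)|\le q\theta^k+qR_k\le2q\theta^k .$$
With $\lambda=\|h_{k+1}\|^2/\|h_k\|^2\le q^2$, we obtain from (2.3)
$$R_{k+1}^2=\frac{\|\Phi\|_k^2+\Phi(e)^2}{\|\Psi\|_k^2+\Psi(e)^2}=\lambda R_k^2+(1-\lambda)\frac{\Phi(e)^2}{\Psi(e)^2}\le\theta^{2k+2}.$$
The left side of (3.2) equals $\Phi(h_n)$, which is at most $R_n$. □

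*Proof of Theorem 3.1.* Put $b_n=\theta^n$ in cases (i) and (iii). In case (ii) put $b_0=1$ and $b_{n+1}=q\theta^{n-\ell(n)}b_{\ell(n)}$, so that $b_n\le\vartheta^n$ by induction. With $C=6/(q(1-q))$, we prove by induction that
$$\|e_i\|_\infty\le\min\{b_i,\ C\sqrt N q^i\}\,\|e_0\|_\infty .\tag{3.3}$$
The right sides of (3.3) have sum at most $\eta$. This is immediate in cases (i) and (ii). In case (iii) it follows, for suitable $c$, by splitting the sum where $(\theta/q)^i$ passes $\sqrt N$.

Put
$$\omega=\frac{K\eta}{1-q},\qquad \omega'=\frac{3\tau^2\omega}{1-q}\le\frac{q-\delta}3 .$$
On the ball $\|x-x^*\|_\infty\le\eta$, the map $G$ has Lipschitz constant at most $q$ in both norms. Estimate (3.3) is true for $i=0$. Assume it for all $i\le n$, and let $g_n\neq0$.

*Step 1: the residuals.* For $i<n$ we have $\|y_i\|\ge(1-q)\|s_i\|$. Hence $d_i:=y_i-Js_i$ satisfies
$$\|d_i\|\le\frac K{1-q}\max\{\|e_i\|_\infty,\|e_{i+1}\|_\infty\}\,\|y_i\| .$$
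For $k\le n$, write $\bar g_k=g_k-\sum_{i=\ell(k)}^{k-1}\gamma_iy_i$. The sum is an orthogonal projection of $g_k$, so (2.2) gives $|\gamma_i|\,\|y_i\|\le\tau\|g_k\|$. By (2.1) we have $s_k=-\sum\gamma_is_i-\bar g_k$, and therefore
$$Js_k=-g_k+M\bar g_k+\sum\gamma_id_i,\qquad \Big\|\sum\gamma_id_i\Big\|\le2\tau\omega\|g_k\| .\tag{3.4}$$
For $k<n$ we have $g_{k+1}=g_k+Js_k+d_k$ and $\|d_k\|\le\omega(\|g_k\|+\|g_{k+1}\|)$. This gives
$$(1-\omega)\|g_{k+1}\|\le\delta\|\bar g_k\|+3\tau\omega\|g_k\| .\tag{3.5}$$
In particular, $\|g_{k+1}\|\le q\|g_k\|$ for $k<n$.

*Step 2: the second bound in (3.3).* By (3.4), $\|Js_n\|\le2\|g_n\|$. Also $\|e_n\|\le\|g_n\|/(1-q)$ and $\|g_0\|\le2\sqrt N\|e_0\|_\infty$. Thus
$$\|e_{n+1}\|\le\frac{3\|g_n\|}{1-q}\le C\sqrt Nq^{n+1}\|e_0\|_\infty .$$

*Step 3: the first bound in (3.3).* Let $\ell=\ell(n)\le k<n$, and let $h_k$ be the element of least norm in the affine hull of $g_\ell,\dots,g_k$. Since $\ell(k)\le\ell$, we have $\|\bar g_k\|\le\|h_k\|$. The vectors $y_k$ and $g_{k+1}-h_k$ differ by an element of $\operatorname{span}\{y_\ell,\dots,y_{k-1}\}$. So (2.2) yields
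$$(1-q)\|g_k\|\le\|y_k\|\le\tau\big(\|g_{k+1}\|+\|h_k\|\big).$$
Inserting this into (3.5), we find
$$(1-\omega-\omega')\|g_{k+1}\|\le(\delta+\omega')\|h_k\|,$$
and hence $\|g_{k+1}\|\le q\|h_k\|$.

Lemma 3.2 therefore applies to $g_\ell,\dots,g_n$. It gives $q\sum_{i=\ell}^n|c_i|b_i\le b_{n+1}$. Here we use $q\le\theta$ in cases (i) and (iii), and $b_i=q\theta^{i-\ell-1}b_\ell$ for $\ell<i\le n+1$ in case (ii). Finally,
$$\|e_{n+1}\|_\infty=\Big\|\sum c_i\big(G(x_i)-x^*\big)\Big\|_\infty\le q\sum|c_i|\,\|e_i\|_\infty\le b_{n+1}\|e_0\|_\infty .$$
This completes the induction. All assertions follow from (3.3) and Step 1. □

### 3.2. The linear case

For linear problems, condition (2.2) is not needed.

**Corollary 3.3.** *Let $g$ be affine and satisfy Assumptions 2.1. Then the stored residuals are affinely independent in every step, and*
$$\|g_n\|_\infty\le\theta(\delta)^n\|g_0\|_\infty .$$

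*Proof.* We have $g_{k+1}=M\bar g_k$, and $\|\bar g_k\|\le\|h_k\|$ as in Step 3. So (3.1) holds with $q=\delta$. The estimate follows by induction from $g_{n+1}=M\sum c_ig_i$ and (3.2). □

## 4. Convergence to a different root

### 4.1. Viewpoint and statement

Suppose that most fragments have a multiplier close to $\delta$. They dominate the least squares problem, so DIIS places the zeros of its residual polynomial near $\delta$. Each such zero multiplies the error of a fragment with multiplier $-\delta$ by about $2\delta/(1-\delta)$ in modulus. This fragment may leave its basin of attraction before it has any influence on the coefficients.

**Theorem 4.1.** *(Failure of size consistency)*

*Let $m\ge1$ and $\delta_m<\delta<1$. There is a smooth function $F:\mathbb R\to\mathbb R$, with $F(x)=-\delta x$ on $[-1,1]$ and $F(2)=2$, such that the following holds both for periodic restarts of depth $m$ and for the sliding window of depth $m$.*

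*For every $0<\epsilon\le1/2$ there is a system of $N$ scalar fragments, whose iteration maps are $F$ and maps $x\mapsto\lambda x$ with $0<\lambda\le\delta$, and a starting value with $\|x_0\|_\infty\le\epsilon$, for which DIIS converges to $(2,0,\dots,0)$.*

*For periodic restarts, the run can be chosen to satisfy (2.2) in every step and $N\le\epsilon^{-C}$, where $\tau$ and $C$ depend only on $\delta$ and $m$.*

These systems satisfy Assumptions 2.1 with $x^*=0$ and $K=0$. From the same starting value, the basic iteration converges to $0$. DIIS applied to any one fragment alone reaches $0$ in two steps.

*Proof.* Put $\theta=2\delta/(1-\delta)>1$. Choose $0<\lambda_*<\delta$ so close to $\delta$ that $\theta_*=(\delta+\lambda_*)/(1-\lambda_*)$ satisfies
$$\chi:=\min\{\delta\theta_*^m,\ \theta_*^m/\theta^{m-1}\}>1 .$$
Fix $1<\xi_1<\xi_2<\min\{\chi,2\}$, and take a smooth $F$ with $F(x)=-\delta x$ on $[-1,1]$ and $F=2$ on $[\xi_1,\infty)$. We call this fragment the *solute* and the others the *solvent*. Put $n_j=j(m+1)$, and call the steps $n_j,\dots,n_j+m$ the $j$-th cycle. Let $L$ be the least integer with $\xi_2\chi^{-L}\le\epsilon$.

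*Step 1: reduction to a property of the coefficients.* We will construct solvents depending on an integer $R$. As $R\to\infty$, the coefficients in the cycles $0,\dots,L$ will converge to limits which do not depend on the starting value of the solute and which have the following property.

> (P) Only iterates of the current cycle have nonzero coefficients. Applied to a map $x\mapsto zx$, the coefficients give $x_{n_j+k+1}=z\,p_{j,k}(z)\,x_{n_j}$ for $0\le k\le m$. Here $p_{j,k}$ has degree $k$, satisfies $p_{j,k}(1)=1$, and has all its zeros in $[\lambda_*,\delta]$.

Let us first show that this suffices. We have $\theta_*^k\le|p_{j,k}(-\delta)|\le\theta^k$. So for $z=-\delta$, each $|x_{n_j}|$ with $j\ge1$ is at least $\chi$ times the modulus of every earlier iterate. Choose the starting value of the solute so that $x_{n_L}=\xi_2$. It has modulus at most $\epsilon$, and all iterates before $x_{n_L}$ lie in $(-1,1)$. The limit coefficients therefore produce the same iterates for $F$ up to $x_{n_L}$, and the value $2$ afterwards.

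For large $R$, the true solute iterates with indices $n_L,\dots,n_L+m$ thus exceed $\xi_1$. By induction, every later solute iterate is an affine combination of values $F=2$, and so equals $2$. Eventually all stored solute residuals vanish. From then on $\|g_{n+1}\|\le\delta\|g_n\|$, and the solvent converges to $0$.

*Step 2: periodic restarts.* Take distinct multipliers $\lambda_0,\dots,\lambda_m\in[\lambda_*,\delta]$ and $R$ copies of each, all started at $\epsilon$.

Consider first one copy of the solvent alone, and a cycle whose initial residual $(w_i)_{i=0}^m$ has no zero entry. By Corollary 3.3 and a count of dimensions, the $k$-th minimized residual of the cycle is $(p_k(\lambda_i)w_i)_i$, where $p_k$ minimizes $\sum p(\lambda_i)^2w_i^2$ subject to $\deg p\le k$ and $p(1)=1$. Thus $p_k$ is the $k$-th orthogonal polynomial for the weights $(1-\lambda_i)w_i^2$. This gives (P) for the cycle.

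Let $l_i\neq0$ be the value at $1$ of the $i$-th Lagrange polynomial for the nodes $\lambda_i$. For $k=m$ the constraint reads $\sum l_ip(\lambda_i)=1$, so $p_m(\lambda_i)w_i^2$ is proportional to $l_i$. The next cycle therefore starts with a residual proportional to
$$(\lambda_il_i/w_i)_{i=0}^m .$$
It follows that every direction without zero entries has period two. This is the zigzag behaviour known for gradient methods from Akaike [1] and Forsythe [5]. Up to scaling, only finitely many families of stored residuals occur in the run, and each is affinely independent.

Now add the solute. Describe the state of the iteration by the stored solute iterates and the stored solvent residuals divided by $\|w\|$, where $w$ is the solvent residual of one copy at the start of the current cycle. The solute then enters the least squares problem with the weight $1/(R\|w\|^2)$. For weight zero we obtain the limit run of Step 1, whose states lie in a compact set independent of $\epsilon$. On a fixed neighbourhood of this set, and for small weights, the following hold with constants independent of $\epsilon$:

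- one step is a Lipschitz function of the state and the weight;
- $\|w\|$ decreases by at most a fixed factor per cycle;
- (2.2) holds with a fixed $\tau$.

By induction, the deviation from the limit run during the cycles $0,\dots,L$ is at most $C_1^{L+1}/(R\epsilon^2)$, provided this number is small. Here $C_1$ is independent of $\epsilon$. Since $L=O(\log(1/\epsilon))$, a fixed power $R$ of $1/\epsilon$ makes the deviation smaller than any fixed tolerance, which is all that Step 1 requires.

After cycle $L$, the solute residuals vanish, and the solvent follows an exact orbit of period two close to the original one. So (2.2) continues to hold.

*Step 3: the sliding window.* Put $P=m(L+1)$. Take distinct $\lambda_1,\dots,\lambda_P\in[\lambda_*,\delta]$ with multiplicities $N_j=R^{3^{P-j}}$, and set $N_{P+1}=1$. Give each solvent fragment the initial residual $\epsilon'=(1-\delta)\epsilon$. The residual of a fragment with multiplier $z$ is then $\epsilon'\pi_n(z)$, where
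$$\pi_0=1,\qquad \pi_{n+1}=z\sum c_i\pi_i .$$
Define
$$a(n)=\Big\lceil\frac n{m+1}\Big\rceil,\qquad b(n)=n-a(n),\qquad \hat\pi_n(z)=z^{a(n)}\prod_{j=1}^{b(n)}\frac{z-\lambda_j}{1-\lambda_j}.$$
We prove by induction on $n\le n_{L+1}$ that, as $R\to\infty$, the coefficients of all steps before $n$ converge and
$$\pi_n\to\hat\pi_n,\qquad \pi_n(\lambda_j)=O(N_{j+1}/N_j)\quad\text{for }j\le b(n).\tag{4.1}$$

Let $n<n_{L+1}$, $\ell=\ell(n)$, $k=n-\ell$ and $b=b(\ell)$. Then $a(n+1)=a(\ell)+1$ and $b(n+1)=b+k\le P$. The polynomials $\hat\pi_\ell,\dots,\hat\pi_n$ form a basis of the multiples of $\hat\pi_\ell$ of degree at most $n$. For large $R$, we can therefore parametrize the affine combinations $\sum c_i\pi_i$ by their values $t_j$ at $\lambda_j$, $b<j\le b+k$. The affine maps $t\mapsto c$ converge as $R\to\infty$.

Up to the factor $\epsilon'^2$, the least squares functional is
$$\sum_{j=b+1}^{b+k}N_jt_j^2+Q(t),$$
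where $Q\ge0$ is a quadratic polynomial with coefficients $O(N_{b+k+1})$. This bound is clear for the multipliers with $j>b+k$. The solute residuals are bounded because the earlier coefficients converge. By (4.1), the multipliers with $j\le b$ contribute $O(N_{j+1}^2/N_j)=O(1)$.

Comparison with $t=0$ shows that the minimizer is bounded. The first order conditions then give
$$t_j=O(N_{b+k+1}/N_j)=O(N_{j+1}/N_j)\to0 .$$
So the $c_i$ converge. The limit of $\sum c_i\pi_i$ is the multiple of $\hat\pi_\ell$ of degree at most $n$ that equals $1$ at $1$ and vanishes at $\lambda_{b+1},\dots,\lambda_{b+k}$. This polynomial is $\hat\pi_{n+1}/z$. For $j\le b$, the second estimate in (4.1) passes to $\pi_{n+1}$ because the $c_i$ are bounded. The induction is complete.

If step $n$ belongs to cycle $j$, then $\hat\pi_{n+1}/z$ is a multiple of $\hat\pi_{n_j}$, and so lies in the span of $\hat\pi_{n_j},\dots,\hat\pi_n$. The limit coefficients of all older iterates vanish, and (P) follows. □

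### 4.2. Sharpness of the thresholds

Theorem 3.1(ii) and Theorem 4.1 show that $\delta_m$ is the exact threshold for restart rules of depth at most $m$ under (2.2). For $\delta<\delta_m$, there is a radius independent of $N$ for all $K$ and $\tau$. For $\delta>\delta_m$, there is a $\tau$ for which the radius decays at least like a power of $N$, already for $K=0$. Since $\delta_m\to1/3$, the constant $1/3$ in Theorem 3.1(i) is optimal.

## 5. The exact growth law for linear problems

### 5.1. Statement of the result

We now consider DIIS with full history on systems of $N$ affine fragments, whose linear parts satisfy $\|M^{(f)}\|\le\delta$. The fragments may have any dimension. Let
$$\Lambda_N(\delta)=\sup\frac{\|g_n\|_\infty}{\|g_0\|_\infty},$$
with the supremum over all such systems, all starting values $x_0\ne x^*$ and all steps $n\ge0$. Let $\Lambda_N^{\rm sym}(\delta)$ be the corresponding supremum for symmetric $M^{(f)}$. For $0<r,t<1$, put
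$$\alpha(r,t)=\sup_{0<\beta<1}\ \frac{\log\dfrac{t(1+\beta)}{1-r\beta}}{\log\dfrac{(1+\beta)(1+r\beta)}{(1-\beta)(1-r\beta)}} .\tag{5.1}$$
In this section, $C$ and the constants in the two-sided estimates $\asymp$ depend only on $\delta$.

**Theorem 5.1.** *(Worst-case growth of a fragment's residual)*

*Let $0<\delta<1$ and $\hat\delta=\delta/(1+\sqrt{1-\delta^2})$. Then*
$$\Lambda_N(\delta)\asymp N^{\alpha(\delta,\delta)},\qquad \Lambda^{\rm sym}_N(\delta)\asymp N^{\alpha(\hat\delta,\sqrt{\hat\delta})}.$$
*For $\delta\le1/3$, both exponents vanish and $\Lambda_N=\Lambda_N^{\rm sym}=1$. For $\delta>1/3$, both exponents lie strictly between $0$ and $1/2$.*

We treat the two cases together. In the *general case*, $(r,t)=(\delta,\delta)$ and $X$ is the closed unit disc. In the *symmetric case*, $(r,t)=(\hat\delta,\sqrt{\hat\delta})$ and $X=[-1,1]$; here $(r+1/r)/2=1/\delta$. Put
$$u(\beta)=\operatorname{artanh}\beta+\operatorname{artanh}(r\beta),\qquad v(\beta)=\frac12\log\frac{1-r^2\beta^2}{1-\beta^2},\qquad w=v+\log\frac1t>0 .$$
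The quotient in (5.1) equals $(u-w)/(2u)$. It is less than $1/2$, tends to $-\infty$ as $\beta\to0$, and tends to $0$ as $\beta\to1$. Hence $0\le\alpha<1/2$, and the supremum is attained if it is positive.

The numerator in (5.1) increases with $\beta$, so $\alpha>0$ if and only if $2t>1-r$. In both cases this is equivalent to $\delta>1/3$, because $4\hat\delta/(1-\hat\delta)^2=2\delta/(1-\delta)$. With $\sigma=1/(1-2\alpha)\ge1$, we have
$$u(\beta)\le\sigma\,w(\beta)\qquad(0\le\beta<1),\tag{5.2}$$
with equality for some $\beta\in(0,1)$ if $\delta>1/3$.

### 5.2. An inequality for orthonormal polynomials

For $a_0,a_1,\dots\in(-1,1)$, the *Szegő polynomials* are defined by $\phi_0=1$, $\phi_k^*(z)=z^k\phi_k(1/z)$ and
$$\phi_{k+1}=\frac{z\phi_k-a_k\phi_k^*}{\sqrt{1-a_k^2}},\qquad\text{so that}\qquad \phi^*_{k+1}=\frac{\phi^*_k-a_kz\phi_k}{\sqrt{1-a_k^2}} .\tag{5.3}$$
We use three classical facts; see [11, Sections 1.5, 1.7, 13.1] and [12, Chapter XI].

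(a) The orthonormal polynomials of a conjugation invariant probability measure on the unit circle are Szegő polynomials, as far as they exist. Every infinite sequence $(a_k)$ arises from such a measure.

(b) The zeros of $\phi_k$ lie in the open unit disc, and $|\phi_k^*|\le|\phi_k|$ for $|z|\ge1$. The mean of $|\phi_k|^{-2}$ over the circle is $1$. Every real polynomial with all zeros in the open disc is a constant multiple of a Szegő polynomial.

(c) Let a probability measure on $[-1,1]$ with more than $n\ge1$ support points be the image of a measure as in (a) under $x=(\zeta+1/\zeta)/2$. Then its $n$-th orthonormal polynomial is
$$\varphi_n(x)=d_n\,\zeta^{-n}\big(\zeta\phi_{2n-1}(\zeta)+\phi^*_{2n-1}(\zeta)\big).\tag{5.4}$$
The normalizing factor satisfies $d_n\ge1/2$. For infinite support, $d_n^{-2}=2(1+a_{2n-1})$.

By (b), formula (5.4) implies in the symmetric case that
$$|\varphi_n(1/\delta)|\asymp d_n\,r^n\,|\phi_{2n-1}(1/r)| .\tag{5.5}$$

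**Lemma 5.2.** (i) *For all Szegő polynomials there are $\beta_1,\beta_2,\dots\in[0,1)$ such that*
$$\max_{|z|\le1}|\phi_n|\le C\exp\sum_{k=1}^nu(\beta_k),\qquad |\phi_n(1/r)|\asymp r^{-n}\exp\sum_{k=1}^nv(\beta_k).$$

(ii) *For every $\beta\in(0,1)$, there is a sequence with $\sup|a_k|<1$ for which all $\beta_k=\beta$ and $|\phi_n(-1)|\asymp e^{nu(\beta)}$.*

*Proof.* Put $\psi_k=\phi_k(r)/\phi_k^*(r)$ and $\beta_k=|\psi_k|$. Then $\psi_0=1$, and (5.3) gives
$$\psi_{k+1}=\frac{r\psi_k-a_k}{1-a_kr\psi_k}\in(-1,1).$$
Equivalently,
$$\operatorname{artanh}a_k=\operatorname{artanh}(r\psi_k)-\operatorname{artanh}\psi_{k+1}.\tag{5.6}$$
On the unit circle $|\phi_k^*|=|\phi_k|$, so $|\phi_{k+1}|\le\exp(\operatorname{artanh}|a_k|)\,|\phi_k|$ there. By (5.6),
$$\sum_{k<n}\operatorname{artanh}|a_k|\le\operatorname{artanh}r+\sum_{k=1}^nu(\beta_k).$$
This proves the first estimate.

At $z=r$, (5.3) also gives $(\phi_{k+1}^*)^2-\phi_{k+1}^2=(\phi_k^*)^2-r^2\phi_k^2$. Hence
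$$r^{2n}\phi_n(1/r)^2=\phi_n^*(r)^2=\frac{1-r^2}{1-r^2\beta_n^2}\prod_{k=1}^n\frac{1-r^2\beta_k^2}{1-\beta_k^2},$$
which proves the second.

For (ii), prescribe $\psi_k=(-1)^k\beta$ for $k\ge1$ and define $a_k$ by (5.6). Then $a_k$ has the sign $(-1)^k$. Moreover, $\operatorname{artanh}|a_k|=u(\beta)$ for $k\ge1$, and for $k=0$ the two sides differ by at most $\operatorname{artanh}r$. Since $\phi_k(-1)=(-1)^k\phi_k^*(-1)$, formula (5.3) gives $|\phi_{k+1}(-1)|=\exp(\operatorname{artanh}|a_k|)\,|\phi_k(-1)|$. □

**Lemma 5.3.** *Let $\|T\|\le1$, with $T$ symmetric in the symmetric case. Let $b$ be a unit vector such that $b,Tb,\dots,T^nb$ are linearly independent, and let $\varphi_0,\dots,\varphi_n$ be the orthonormal polynomials for the norm $\|p(T)b\|$. Then*
$$\max_X|\varphi_n|\le C\,|\varphi_n(1/\delta)|^\sigma .\tag{5.7}$$

*Proof.* The case $n=0$ is trivial. In the symmetric case, apply (c) to the spectral measure of $b$. Lemma 5.2 and (5.5) give
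$$\max_X|\varphi_n|\le Cd_n\exp\sum_{k=1}^{2n-1}u(\beta_k),\qquad |\varphi_n(1/\delta)|\asymp d_n\exp\sum_{k=1}^{2n-1}w(\beta_k).$$
Now (5.7) follows from (5.2) and $d_n\ge1/2$.

In the general case, let $H$ be the compression of $T$ to the span of the orthonormal vectors $\varphi_k(T)b$, $k<n$, written in this basis. Let $\mathbf e_0,\dots,\mathbf e_{n-1}$ be the coordinate vectors. For some $h\ne0$, the Arnoldi relation and $\|T\|\le1$ give
$$(\varphi_0,\dots,\varphi_{n-1})(z)\,(z-H)=h\,\varphi_n(z)\,\mathbf e_{n-1}^T,\qquad \|H\mathbf x\|^2+h^2(\mathbf e_{n-1}^T\mathbf x)^2\le\|\mathbf x\|^2 .$$
The first relation implies
$$\frac1{\varphi_n(z)}=\sum_{k\ge0}\big(h\,\mathbf e_{n-1}^TH^k\mathbf e_0\big)\,z^{-k-1}\qquad(|z|>1).$$
The second, applied to $\mathbf x=H^k\mathbf e_0$ and summed over $k$, shows that the squares of these coefficients have sum at most $1$. So the rational function $1/\varphi_n$ has no pole in $|z|\ge1$, and its mean square on the circle is at most $1$. By (b), $\varphi_n=d\phi_n$ for a Szegő polynomial $\phi_n$ and some $|d|\ge1$. Lemma 5.2 and (5.2) give (5.7) for $\phi_n$, and hence for $\varphi_n$. □

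### 5.3. Proof of Theorem 5.1

For $\delta\le1/3$ the assertion follows from Corollary 3.3. So let $\delta>1/3$.

*Upper bound.* Put $T=M/\delta$ and $b=g_0/\|g_0\|$. By Corollary 3.3 and a count of dimensions, the affine hull of $g_0,\dots,g_n$ consists of all $p(T)g_0$ with $\deg p\le n$ and $p(1/\delta)=1$. This is the connection with GMRES from [10, 14].

If $\bar g_n=0$, then $g_{n+1}=0$. Otherwise $b,\dots,T^nb$ are linearly independent. With $\rho=\|\bar g_n\|/\|g_0\|$, we then have $\bar g_n=p_n(T)g_0$, where
$$p_n=\rho^2\sum_{k=0}^n\varphi_k(1/\delta)\,\varphi_k,\qquad \rho^{-2}=\sum_{k=0}^n\varphi_k(1/\delta)^2 .$$
Lemma 5.3 and $|\varphi_k(1/\delta)|\le1/\rho$ yield
$$\max_X|p_n|\le C\rho^2\sum_{k=0}^n|\varphi_k(1/\delta)|^{1+\sigma}\le C\rho^{1-\sigma}.$$
On each fragment, $p_n(T)$ has norm at most $\max_X|p_n|$. This is von Neumann's inequality [8] in the general case and the spectral theorem in the symmetric case. Together with the comparison of norms, we obtain
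$$\frac{\|\bar g_n\|_\infty}{\|g_0\|_\infty}\le\min\{C\rho^{1-\sigma},\ \rho\sqrt N\}\le(C\rho^{1-\sigma})^{1/\sigma}(\rho\sqrt N)^{1-1/\sigma}=C^{1/\sigma}N^\alpha .$$
Since $g_{n+1}=M\bar g_n$, the upper bound follows.

*Lower bound.* Let $N\ge2$. Choose $\beta$ with equality in (5.2), and take the sequence $(a_k)$ from Lemma 5.2(ii). Let $\nu$ be its measure on the circle in the general case, and the image of this measure on $[-1,1]$ in the symmetric case. Denote the orthonormal polynomials of $\nu$ by $\varphi_k$, and put $A_k=\varphi_k(1/\delta)$ and $B_k=\varphi_k(-1)$. Then
$$|A_k|\asymp\xi^k,\qquad |B_k|\asymp\xi^{\sigma k}\tag{5.8}$$
for some $\xi>1$. In the general case this is Lemma 5.2, with $\xi=e^{w(\beta)}$. In the symmetric case it holds with $\xi=e^{2w(\beta)}$, by (5.4) and (5.5). Here we use that $d_k$ is bounded and that the two terms in (5.4) coincide at $\zeta=-1$.

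Take $N-1$ copies of the closure of the real polynomials in $L^2(\nu)$. On each of them, let $T$ be multiplication by the variable, and let the initial residual be the constant $1$. Add one scalar fragment with $T=-1$ and initial residual $1$. Then $\|g_0\|_\infty=1$, and $p_k$ minimizes
$$(N-1)\|p\|^2_{L^2(\nu)}+p(-1)^2\qquad\text{subject to }\deg p\le k,\quad p(1/\delta)=1 .$$
Let $\mathbf A=(A_0,\dots,A_k)$ and $\mathbf B=(B_0,\dots,B_k)$, and let $\mathbf B^\perp$ be the component of $\mathbf B$ orthogonal to $\mathbf A$. In the basis $(\varphi_j)$, the admissible polynomials have coefficient vectors $\mathbf A/\|\mathbf A\|^2+\mathbf y$ with $\mathbf y\perp\mathbf A$. Minimization over $\mathbf y$ gives
$$p_k(-1)=\frac{\langle\mathbf A,\mathbf B\rangle}{\|\mathbf A\|^2}\Big(1+\frac{\|\mathbf B^\perp\|^2}{N-1}\Big)^{-1}.\tag{5.9}$$

Choose $n\ge1$ with $\xi^{\sigma n}\asymp\sqrt N$. For $k\le n$, (5.8) gives $\|\mathbf B\|^2\le CN$ and $\|\mathbf A\|^2\le C\xi^{2n}$. For at least one $k\in\{n-1,n\}$, we have $|\langle\mathbf A,\mathbf B\rangle|\ge|A_nB_n|/2$. For this $k$, (5.9) yields
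$$|p_k(-1)|\ge C^{-1}\xi^{(\sigma-1)n}\asymp N^\alpha .$$
The scalar fragment has the residual $-\delta p_k(-1)$ in step $k+1$. This completes the proof. □

### 5.4. A consequence for the conjugate residual method

The lower bound uses only polynomials of degree $O(\log N)$. By compression, it therefore holds for fragments of dimension $O(\log N)$.

In the symmetric case, scalar fragments suffice. Diagonalize the compressed system, and replace an eigenvalue with total squared initial residual $W>0$ by $\lceil W\rceil$ equal scalar fragments with the same total. This leaves $p_k$ unchanged, keeps all initial residuals at most $1$ in modulus, and uses $N+O(\log N)$ fragments.

The proof above estimates the minimized residuals $\bar g_n$, which are those of the conjugate residual method. Consider this method on symmetric positive definite $N\times N$ systems with condition number at most $\kappa>1$, and measure residuals by their largest component in an orthonormal eigenbasis. Then the worst-case growth factor is of exact order
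$$N^{\alpha(r,\sqrt r)},\qquad r=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
It is bounded in $N$ if and only if $\kappa\le2$.

## 6. Concluding remarks

Size consistency of the equations is inherited by DIIS when the basic iteration contracts by a factor below $1/3$. In that range, and under the independence condition (2.2), a fixed accuracy per fragment suffices for any number of fragments and any length of history. Above $1/3$ this is false in general, and for restarted DIIS a longer history lowers the threshold. A better preconditioner thus affects not only the speed of DIIS on a large system, but also the guarantee that it finds the same solution as the basic iteration.

Our examples describe the worst case, and we make no claim about how often it occurs for actual molecules. We have not settled the nonlinear borderline cases $\delta=1/3$ and $\delta=\delta_m$, the exact threshold for a sliding window of fixed depth, or the optimal exponent in Theorem 3.1(iii).
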